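# RIESZ ENERGY MINIMIZERS OF NINE AND TEN POINTS ON THE SPHERE FOR LARGE AND NEAR-COULOMB EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie recently proved that a tricapped trigonal prism and a capped square antiprism uniquely minimize the Riesz $s$-energy of nine and ten points on the sphere when $s=1$. We treat other exponents. For nine points we prove, without computer assistance, that a tricapped trigonal prism is the unique minimizer up to congruence for every $s\ge5000$. The proof applies to every increasing convex $C^2$ potential of the inner product that is steep enough near $1/3$. For ten points, no capped square antiprism is a minimizer when $s\ge16$, and for all sufficiently large $s$ the minimizer is unique and has symmetry group $C_{2v}$. Using known solutions of the Tammes problem, we also prove uniqueness and determine the symmetry group for 7, 11, 13, 14 and 24 points when $s$ is sufficiently large. Finally, we deduce from Xie's certificates that both Coulomb results persist for $|s-1|\le10^{-35}$.

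## 1. Introduction

1.1. **Minimizers that move with the exponent.** A tight semidefinite certificate is built for one potential. If the minimizer has a free parameter, changing the potential moves the contact set, and the certificate is no longer tight. A statement about an unbounded range of exponents needs another source of lower bounds. Best packing is a natural one, since Riesz minimizers approach optimal packings as the exponent grows. Convergence alone, however, gives neither uniqueness nor exact symmetry at any finite exponent.

1.2. **Approach: an area bound with an explicit overlap.** Our main argument, for nine points, has three steps.

(1) *Domain reduction.* Low energy bounds the total amount by which the inner products exceed the packing value $1/3$.

(2) *Combinatorial recovery.* An area bound that tolerates this overlap determines the Delaunay triangulation and localizes eighteen inner products.

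(3) *A local certificate.* Exact identities bound the first-order change of the energy by a quadratic function of these eighteen errors. The convexity of the potential outweighs this term.

1.3. **Application: the generalized Thomson problem.** A *configuration* is a tuple $X$ of $N$ distinct points of $\mathbb S^2$. Write $t_{ij}=x_i\cdot x_j$ and
$$E_f(X)=\sum_{i<j}f(t_{ij}),\qquad \phi_s(t)=(2-2t)^{-s/2},\qquad E_s=E_{\phi_s}.$$
Thus $E_s$ is the Riesz energy and $E_1$ is the Coulomb energy. Uniqueness always means uniqueness up to *congruence*, that is, up to orthogonal maps and relabeling. The two candidate families are defined in Section 2. The main theorem of [15] is the case $s=1$ of the following result.

**Theorem 1.1.**

(a) *Let $N=9$. If $s\ge5000$ or $|s-1|\le10^{-35}$, then $E_s$ has a unique minimizer, and it is a tricapped trigonal prism.*

(b) *Let $N=10$. If $|s-1|\le10^{-35}$, then $E_s$ has a unique minimizer, and it is a capped square antiprism. If $s\ge16$, no capped square antiprism is a minimizer. For all sufficiently large $s$ the minimizer is unique and has symmetry group $C_{2v}$.*

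The range $s\ge5000$ comes from a statement about a convex cone of potentials.

**Theorem 1.2.** *Let $f\in C^2[-1,1)$ satisfy $f'>0$, $f''\ge0$ and*
$$f''\ge3500\,f'\quad\text{on }[0.3,\,0.34].\tag{1}$$
*Then $E_f$ has a unique nine-point minimizer, and it is a tricapped trigonal prism.*

In terms of the distance $d$, this also covers the Gaussians $e^{-\lambda d^2}$ with $\lambda\ge1750$ and the screened Coulomb potentials $e^{-\lambda d}/d$ with $\lambda\ge4200$. The last assertion of Theorem 1.1 extends to other numbers of points.

**Theorem 1.3.** *Let $N\in\{7,10,11,13,14,24\}$. For all sufficiently large $s$, the energy $E_s$ has a unique $N$-point minimizer. Its symmetry group is that of the optimal packing, namely $C_{3v}$, $C_{2v}$, $C_{5v}$, $C_{4v}$, $D_{2d}$ and $O$ respectively.*

The thresholds in Theorem 1.3 are not explicit.

1.4. **Contributions.**

- *An explicit half-line for nine points.* Theorem 1.2 is proved by hand. Its only outside input is Fejes Tóth's area bound and the triangle lemma behind it.
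- *Stability of the nine-point packing.* Proposition 5.1 gives explicit constants in terms of the total overlap.
- *A change of symmetry for ten points.* In contrast with the eight-point antiprism, the Coulomb family does not remain optimal.
- *Large exponents for further $N$.* To our knowledge, no Riesz minimizer with $s>0$ had been identified for $N=13$, $14$ or $24$.

The interval around $s=1$ is very small. It shows that the Coulomb results are stable under perturbation, and it is the only part of the paper that depends on [15].

1.5. **Related work.** *Energy minimization on the sphere.* The cases $N=2,3,4,6,12$ fall under the universal optimality theory of Cohn and Kumar [3]. Schwartz studied the phase transition for five points [13]. Recent computer-assisted solutions for $s=1$ include seven points [14], nine and ten points [15], and eleven points [16]; further ones, including $N=32$, are listed in [6]. Kryvonos, Liehr and Taylor settled eight points for all $s>-2$ [6]. For $s\ge124$ they combine localization near the optimal packing with convexity, both verified by computer, and we follow the same overall plan. Melnyk, Knop and Smith studied the dependence on $s$ numerically [7]. We know of no earlier proof for nine or ten points at a positive exponent other than $1$.

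*Packing and rigidity.* The Tammes problems used here were solved in [12, 4, 1, 8, 9, 10]. Fejes Tóth bounded packings by the areas of Delaunay triangles [5]. Robinson refined this bound by using the angle sums at the vertices [10], and Section 5 adapts his idea. Arguing locally in Gram coordinates follows [15, Section 10.6.2]. The rigidity criterion in Section 8 goes back to Roth and Whiteley [11]; see [2] for spherical codes.

1.6. **Organization.** Sections 2 and 3 describe the candidates and collect estimates for spherical triangles. Sections 4–6 carry out the three steps and prove Theorem 1.2. Section 7 treats the antiprism for $s\ge16$, and Section 8 proves Theorem 1.3. Section 9 handles exponents near $1$ and completes the proof of Theorem 1.1. Section 10 discusses what remains open.

## 2. The two candidate families

2.1. **The tricapped trigonal prism.** Put $e_k=(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3,0)$ and $e_z=(0,0,1)$. For $0<r<1$, the configuration $P(r)$ consists of
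$$a_k=re_k+\sqrt{1-r^2}\,e_z,\qquad b_k=re_k-\sqrt{1-r^2}\,e_z,\qquad c_k=-e_k\qquad(k=0,1,2).$$
Whenever these labels are used, $\{i,j,k\}=\{0,1,2\}$.

TABLE 1. Pair classes of $P(r)$. The eighteen pairs in classes T and C are the *contact pairs*.

| Class | Pairs | Inner product | Count |
|---|---|---|---|
| T | $a_ia_j,\ b_ib_j$ | $1-3r^2/2$ | 6 |
| C | $c_ka_i,\ c_kb_i$ | $r/2$ | 12 |
| V | $a_kb_k$ | $2r^2-1$ | 3 |
| W | $a_ib_j$ | $r^2/2-1$ | 6 |
| R | $c_ka_k,\ c_kb_k$ | $-r$ | 6 |
| Z | $c_ic_j$ | $-1/2$ | 3 |

At $r=2/3$ the contact pairs have inner product $1/3$, and all other inner products are negative.

2.2. **The capped square antiprism.** For $0<h<1$, take the two poles and two horizontal squares at heights $\pm h$ whose longitudes differ by $\pi/4$. Each of the inner products
$$h,\qquad -h,\qquad h^2,\qquad c_\pm=-h^2\pm(1-h^2)/\sqrt2$$
occurs eight times. The value $2h^2-1$ occurs four times and $-1$ occurs once.

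## 3. Spherical triangles

We describe a triangle by the cosines $u,v,t$ of its sides. Let $S(u,v,t)$ be its area and let $A(u,v;t)$ be the angle opposite the side $t$. Put $D=(1+2uvt-u^2-v^2-t^2)^{1/2}$. Differentiating the law of cosines gives
$$\partial_tA=-\frac1D,\qquad \partial_uA=\frac{v-ut}{(1-u^2)D},\qquad -\partial_tS=\frac{1+t-u-v}{(1+t)D}.\tag{2}$$
We also use the classical formula
$$\cos\frac S2=g(u,v,t):=\frac{1+u+v+t}{\sqrt{2(1+u)(1+v)(1+t)}}.\tag{3}$$
On all of $(-1,1)^3$, the derivative $\partial_tg$ has the sign of $1+t-u-v$.

Since $D^2=2(1-u)(1-v)(1+t)-(1+t-u-v)^2$, we can write
$$-\partial_tS=\frac{\chi}{(1+t)\sqrt{(1+t)/2-\chi^2}},\qquad \chi=\frac{1+t-u-v}{2\sqrt{(1-u)(1-v)}}.\tag{4}$$
For fixed $t$ this is an odd increasing function of $\chi$.

Let $\beta=0.336$. On $[-1/3,\beta]^3$ we have $D^2\ge1-3\beta^2-2\beta^3>0.585$. Hence, on this box,
$$1\le-\partial_tA\le1.31,\qquad|\partial_uA|\le\tfrac23,\qquad -\partial_tS\le2\ \text{ if }t\ge\tfrac13.\tag{5}$$

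Put $J=[-1/3,1/3]$, $\alpha=\arccos\frac14\approx1.318116$ and $S_0=3\alpha-\pi$. The triangle $u=v=t=1/3$ has angles $\alpha$ and area $S_0$. For $t\in J$ define
$$\kappa(t)=S(\tfrac13,\tfrac13,t)-S_0,\qquad y(t)=2\alpha-2A(t,\tfrac13;\tfrac13).$$
These measure the area gained and the angle lost when one side is lengthened.

**Lemma 3.1.** *For $u,v,t\in J$,*
$$S(u,v,t)\ge S_0+\kappa(u)+\kappa(v)+\kappa(t),\qquad A(u,v;\tfrac13)\ge\alpha-\tfrac12y(u)-\tfrac12y(v).$$

*Proof.* The inequality of arithmetic and geometric means gives
$$\chi\ge1-\frac{1-t}{2\sqrt{(1-u)(1-v)}}\ge1-\tfrac34(1-t),$$
with equality at $u=v=1/3$. By (4), $-\partial_tS(u,v,t)\ge-\kappa'(t)$. Lowering the three variables from $1/3$ one at a time proves the first inequality.

Since $D^2=(1-u^2)(1-t^2)-(v-ut)^2$, the derivative $\partial_uA$ increases with $v$. Integrating $\partial_u\partial_vA\ge0$ over $[u,1/3]\times[v,1/3]$ proves the second. □

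By (2), with $D^2=(1-t)(7/9+t)$,
$$y'(t)=-\frac{2}{3(1+t)D},\qquad\kappa'(t)=-\frac{1+3t}{3(1+t)D}.$$
The product $(1+t)D$ increases on $J$, so $y'\le y'(1/3)<-0.58$. We may therefore write $\kappa=K(y)$, where $K$ is defined on $[0,y_{\max}]$ with $y_{\max}=y(-1/3)$, and
$$K(0)=0,\qquad K'(y(t))=\frac{1+3t}2,\qquad-2.6\le K''<0.\tag{6}$$
As $K$ is increasing and concave, numbers $x,y_l\in[0,y_{\max}]$ satisfy
$$\sum_ly_l\ge x\quad\Longrightarrow\quad\sum_lK(y_l)\ge K(x).\tag{7}$$

The triangle $(\frac13,\frac13,-\frac19)$ has angles $\pi-\alpha$, $\pi-\frac32\alpha$, $\pi-\frac32\alpha$. The triangle $(\frac13,\frac13,-\frac13)$ has angles $\frac{2\pi}3,\frac\pi3,\frac\pi3$. Consequently
$$\begin{aligned}\delta&:=y(-\tfrac19)=5\alpha-2\pi\approx0.3074,&\mu&:=K(\delta)=3\pi-7\alpha\approx0.1980,\\ y_{\max}&=2\alpha-\tfrac{2\pi}3\approx0.5418,&K(y_{\max})&=\tfrac{4\pi}3-3\alpha\approx0.2344.\end{aligned}$$
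In particular,
$$14S_0+6\mu=4\pi,\qquad K'(\delta)=\tfrac13,\qquad K(y_{\max})>\mu+0.036,\qquad K(x)\ge0.43x.\tag{8}$$

## 4. Domain reduction: the total overlap

In Sections 4–6 we take $N=9$ and $\Lambda=3500$, and $f$ is as in Theorem 1.2. The *overlap* of a configuration is
$$\sigma(X)=\sum_{i<j}\max(t_{ij}-\tfrac13,0).$$

**Lemma 4.1.** *If $E_f(X)\le E_f(P(2/3))$, then $\sigma(X)\le0.0019$.*

*Proof.* Add a constant to $f$ so that $f(0.3)=0$, and put $f_0=f(1/3)>0$. Then $E_f(P(2/3))\le18f_0$.

By (1), the function $f'-\Lambda f$ is nondecreasing on $[0.3,0.34]$, and so it is positive there. For $1/3\le t\le0.34$ this gives
$$f(t)\ge f_0e^{\Lambda(t-1/3)}\ge e\Lambda f_0\,(t-\tfrac13).$$
The linear bound persists for larger $t$, because $f$ is convex and $f'(0.34)\ge\Lambda f(0.34)\ge e\Lambda f_0$.

Condition (1) also gives $f_0\ge f'(0.3)(e^{\Lambda/30}-1)/\Lambda$. By convexity, $f\ge-1.3f'(0.3)\ge-10^{-6}f_0$ everywhere. Summing over the 36 pairs yields $e\Lambda\sigma(X)\le18.001$. □

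Let $F(r)=E_f(P(r))$. Table 1 shows that $\sigma(P(r))\ge6|r-2/3|$. By the lemma, $F$ attains its minimum. From now on $r$ denotes a minimizer of $F$, so that
$$F'(r)=0,\qquad|r-\tfrac23|<\tfrac1{3000}.\tag{9}$$

## 5. Recovery of a common labeling

**Proposition 5.1.** *A nine-point configuration with overlap $\sigma\le0.0019$ can be labeled $a_k,b_k,c_k$ so that:*

(i) *every contact pair has inner product in $[\frac13-0.0196,\ \frac13+0.0019]$;*

(ii) *$a_k\cdot b_k<0.05$ for each $k$;*

(iii) *the plane $\operatorname{span}(a_i,a_j)$ separates $c_k$ from $a_k$, and $\operatorname{span}(b_i,b_j)$ separates $c_k$ from $b_k$.*

We fix such a configuration $X$ for the rest of the section.

5.1. **The Delaunay triangulation.** The angular distances in $X$ are at least $\theta=\arccos\beta$. The equilateral triangle of side $\theta$ has area $S_\theta>46^\circ$, where the sphere has area $720^\circ$. We use two results of Fejes Tóth [5]:

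- If $n\ge3$ points have mutual distances at least $\theta$, then $(2n-4)S_\theta\le720^\circ$.
- A triangle with sides at least $\theta$ and circumradius at most $\theta$ has area at least $S_\theta$.

The first result excludes $n=10$. Hence every point of the sphere is at distance less than $\theta$ from $X$, and the origin is interior to the convex hull of $X$. Triangulate the facets of the hull and project them radially. We obtain a triangulation of the sphere with 14 faces and 21 edges.

Each face has circumradius less than $\theta$ and area greater than $46^\circ$. Each edge $e$ has cosine $t_e>\cos2\theta>-0.775$. Call $e$ *long* if $t_e<-1/3$.

**Lemma 5.2.** *No face has two long edges.*

*Proof.* Consider the region in which two variables lie in $[-0.775,-1/3]$ and the third lies in $[-0.775,\beta]$. There $g$ increases in each variable. Moreover,
$$g(\beta,-\tfrac13,-\tfrac13)<0.615,\qquad g(\beta,-\tfrac13,-\tfrac12)<0.533,\qquad g(\beta,-\tfrac12,-\tfrac12)<0.412.$$
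Suppose a face has two long edges. By (3), its area exceeds $104^\circ$, $115^\circ$ or $131^\circ$, according as none, one or both of these edges have cosine below $-1/2$.

We claim that any face with a long edge of cosine $t\ge-1/2$ has area greater than $57^\circ$. This is clear if it has a second long edge. Otherwise $g(u,v,t)\le g(\beta,\beta,t)\le g(\beta,\beta,-\frac12)<0.878$, which gives the claim.

The given face and its neighbors across the two long edges therefore have total area, in degrees, greater than
$$\min(104+57+57,\ 115+57+46,\ 131+46+46)=218.$$
The other eleven faces contribute more than $506^\circ$. The sum exceeds $720^\circ$, a contradiction. □

5.2. **Area and angle bounds.** Let $\bar t_e$ be the point of $J$ nearest to $t_e$. Put $y_e=y(\bar t_e)$ and $\eta=4\sigma/3<0.00254$.

**Lemma 5.3.** *We have $2\sum_eK(y_e)\le6\mu+4\sigma$.*

*Proof.* We regard the faces as separate triangles and change each $t_e$ to $\bar t_e$.

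Consider a long edge of length $\ell$ and cosine $t$. The circumcenters of its two faces lie on its perpendicular bisector. Let $d,d'$ be their signed distances from the midpoint, each measured towards its own face. Convexity of the hull gives $d+d'\ge0$. Placing the endpoints at $(\cos\frac\ell2,\pm\sin\frac\ell2,0)$, one finds
$$\tan d=\sin\tfrac\ell2\cdot\frac{1+t-u-v}{D}.$$
By (2) and (4), the quantities $\chi,\chi'$ of the two faces satisfy $\chi+\chi'\ge0$.

Both $\chi$ and $\chi'$ increase with $t$. By (4), raising $t$ to $-1/3$ does not increase the sum of the two areas. The triangles exist throughout, since $D^2$ is concave in $t$ and positive at both ends. By Lemma 5.2, different long edges involve disjoint pairs of faces.

All cosines now lie in $[-1/3,\beta]$. By (5), lowering those above $1/3$ to $1/3$ adds at most $4\sigma$ to the total area. Lemma 3.1 gives $14S_0+2\sum_eK(y_e)\le4\pi+4\sigma$, and (8) completes the proof. □

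**Lemma 5.4.** *If exactly $n\ge3$ edges at a vertex are not long, their values $y_e$ sum to at least $n\alpha-2\pi-\eta$. The bound improves by $0.28$ if the far endpoints of two consecutive such edges have inner product in $[-1/3,0.05]$.*

*Proof.* Take two consecutive such edges, with cosines $u,v$, and let $t$ be the inner product of their far endpoints. The angular gap between them is at least
$$A(u,v;t)\ge A(u,v;\max(t,\tfrac13)).$$
If $t\in[-1/3,0.05]$, this inequality has slack at least $0.28$, by (5).

Now lower to $1/3$ each argument that exceeds $1/3$. A pair of points occurs either twice as an adjacent side or at most once as an opposite side. By (5), the sum of the $n$ angles changes by at most $\eta$. The gaps sum to $2\pi$, so Lemma 3.1 gives the result. □

5.3. **Proof of Proposition 5.1.** For a vertex $v$ put
$$\rho_v=\sum_{e\ni v}K(y_e)-(\deg v-4)\mu.$$
The degrees sum to 42, so Lemma 5.3 gives $\sum_v\rho_v\le4\sigma$.

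*Degrees.* Let $\delta'=\delta-\eta>0.304$. By (6),
$$K(\delta')\ge\mu-\eta(\tfrac13+2.6\eta)\ge\mu-\sigma/2.$$
Suppose $v$ has $n'$ long edges and $n$ others. Lemma 5.4, (7) and (8) give
$$\rho_v-0.036\,n'\ge\begin{cases}\mu,&n\le3\text{ or }n\ge6,\\0,&n=4,\\-\sigma/2,&n=5.\end{cases}$$
For $n\ge6$ we have used $0.43(\delta'+(n-5)\alpha)\ge(n-3)\mu$.

Thus $\rho_v\ge-\sigma/2$ at every vertex, and hence $\rho_v\le8\sigma<0.016$ at every vertex. It follows that no edge is long and that all degrees are 4 or 5. There are three vertices of degree 4 and six of degree 5.

*Edge lengths.* Put $\rho'_v=\rho_v+(\deg v-4)\sigma/2$. These numbers are nonnegative, and their sum is at most $7\sigma\le0.0133$. The function
$$G(x)=K(x)+K(\delta'-x)-K(\delta')$$
increases on $[0,\delta'/2]$. By (6), $G'(x)\ge0.66-5.2x$. Therefore
$$G(x)\ge0.595x\quad(0\le x\le0.025),\qquad G(0.025)>0.0133.$$

Let $e$ be any edge at a vertex $v$ of degree 4, or one of the four edges with smallest $y_e$ at a vertex $v$ of degree 5. Put $x=\min(y_e,\delta'/2)$. We claim that $\rho'_v\ge G(x)$. For degree 4 this holds because $G\le K$. For degree 5, the values on the other four edges sum to at least $\max(\delta'-y_e,y_e)\ge\delta'-x$, and (7) applies. Consequently
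$$y_e<0.025,\qquad0.595\,y_e\le\rho'_v.$$

The fifth edge at a vertex of degree 5 then has $y_e>\delta'-0.1>0.2$. Call such edges *wide*. They form a perfect matching of the six vertices of degree 5. Since $y(0)<0.218$ and $y'<-0.58$, wide edges have $t_e<0.05$.

For each of the other eighteen edges, adding the bounds at its two endpoints gives $1.19\,y_e\le7\sigma$. Hence $\frac13-t_e\le y_e/0.58<0.0196$.

*Labels.* The vertex opposite a wide edge in a face has degree 4. Indeed, if it had degree 5, Lemma 5.4 would give $\sum y_e\ge\delta'+0.28>y_{\max}$ there, and so $\rho_v>0.036$.

The neighbors of a vertex $v$ of degree 5 are therefore, in cyclic order, $v',c,p,q,c'$, where $vv'$ is wide and $c,c'$ have degree 4. The edges $vc$ and $vc'$ account for all twelve edge ends at vertices of degree 4. Hence $p$ and $q$ have degree 5, and $vpq$ is the only face at $v$ without a vertex of degree 4.

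The vertices of degree 5 thus form two disjoint faces. Label them $a_0a_1a_2$ and $b_0b_1b_2$ so that the wide edges are $a_kb_k$. Let $a_ia_jc_k$ be the other face on the edge $a_ia_j$. The cyclic orders show that the $c_k$ are the three vertices of degree 4, and that $a_ib_ic_k$ and $a_jb_jc_k$ are faces. The fourth face at $c_k$ is then $b_ib_jc_k$.

The edges that are not wide are exactly the contact pairs, which gives (i) and (ii). Adjacent faces lie on opposite sides of their common edge, which gives (iii). □

## 6. A local certificate in Gram coordinates

Let $E_f(X)\le F(r)$. By Lemma 4.1 we may label $X$ as in Proposition 5.1. For each pair $e$ put $z_e=t_e(X)-t_e(P(r))$, and set
$$\varepsilon^2=\sum_{e\in\mathrm T}z_e^2+2\sum_{e\in\mathrm C}z_e^2.$$
By (9) and (i), contact pairs have $|z_e|\le0.0205$.

Let $\bar a,\bar b,\bar c$ be the means of the three triples. Write $a_k'=a_k-\bar a$ and $b_k'=b_k-\bar b$, and define
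$$n_k=c_k+\frac{a_k'}r,\qquad\tilde n_k=c_k+\frac{b_k'}r,\qquad U=\sum_k\big(|n_k|^2+|\tilde n_k|^2\big),\qquad m=\bar a+\bar b.$$
All these quantities vanish at $P(r)$. The triples $(n_k)$ and $(\tilde n_k)$ both have mean $\bar c$. Hence $U'=U-6|\bar c|^2$ is nonnegative, and $\sum_k|n_k-\tilde n_k|^2\le2U'$.

6.1. **Bounds for the defects.** Consider the Gram matrix of a triangle of contact pairs. Its off-diagonal entries are within $0.011$ of $0.3245$, so its least eigenvalue is at least
$$1-0.3245-0.022>0.808^2.\tag{10}$$

**Lemma 6.1.** *We have $|n_k|,|\tilde n_k|<0.102$ and $U\le8\varepsilon^2$.*

*Proof.* Write $\tau_k=z_{a_ia_j}$ and $\zeta_{ki}=z_{c_ka_i}$. Expanding $a_k'=(2a_k-a_i-a_j)/3$ and $|c_k-n_k|^2=|a_k'|^2/r^2$ gives the exact identities
$$\begin{aligned}n_k\cdot a_i&=\zeta_{ki}+\frac{2\tau_j-\tau_k}{3r},\\ n_k\cdot a_j&=\zeta_{kj}+\frac{2\tau_i-\tau_k}{3r},\\ n_k\cdot c_k-\tfrac12|n_k|^2&=\frac12\Big(1-\frac{|a_k'|^2}{r^2}\Big)=\frac{2\tau_i+2\tau_j-\tau_k}{9r^2}.\end{aligned}$$
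Let $\nu_k\in\mathbb R^3$ be the vector of right-hand sides. Its entries have modulus at most $0.0513$, $0.0513$ and $0.0257$. Thus $|\nu_k|<0.077$ and $|a_k'|/r<1.03$.

By (10), the projection of $n_k$ to $\operatorname{span}(a_i,a_j)$ has length less than $0.1$. By (iii), the vectors $c_k$ and $-a_k'/r$ lie on the same side of this plane. The normal component of their difference $n_k$ is therefore less than $1.03$ in modulus, and $|n_k|<1.1$.

Applying (10) to $a_i,a_j,c_k$ gives
$$0.808|n_k|\le|\nu_k|+\tfrac12|n_k|^2.$$
This is impossible for $0.102\le|n_k|\le1.1$. Hence $|n_k|<0.102$, and then $|n_k|\le|\nu_k|/0.757$.

Finally,
$$\sum_{j\ne k}(2\tau_j-\tau_k)^2=14|\tau|^2-4\Big(\sum_k\tau_k\Big)^2,\qquad\sum_k(2\tau_i+2\tau_j-\tau_k)^2=9|\tau|^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_k|\nu_k|^2\le\Big(\frac12+\frac{14}{9r^2}+\frac1{9r^4}\Big)\big(2|\zeta|^2+|\tau|^2\big)\le4.57\big(2|\zeta|^2+|\tau|^2\big).$$
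The same argument applies to the $\tilde n_k$, and $4.57/0.757^2<8$. □

**Lemma 6.2.** *We have $|m|\le\varepsilon+0.9\sqrt{U'}$ and $|m||\bar c|\le2.63\,\varepsilon^2$.*

*Proof.* Subscripts $\parallel$ and $\perp$ refer to the plane spanned by the $a_k'$. The Gram matrix of the $a_k'$ is the compression of that of the $a_k$ to the vectors with zero sum. Hence (10) gives
$$0.808\,|x_\parallel|\le\Big(\sum_k(x\cdot a_k')^2\Big)^{1/2}\qquad(x\in\mathbb R^3).\tag{11}$$
Put $\tilde\tau_k=z_{b_ib_j}$, and let $\tau',\tilde\tau'$ be the vectors $\tau,\tilde\tau$ with their means subtracted. Direct expansion gives
$$\bar a\cdot a_k'=-\tau_k'/3,\qquad\bar b\cdot a_k'=-\tilde\tau_k'/3+r\,\bar b\cdot(n_k-\tilde n_k).$$
By (i), both $|\bar a|^2$ and $|\bar b|^2$ lie in $[0.542,0.557]$, so $r|\bar b|<0.498$. From (11) and Lemma 6.1 we obtain
$$|\bar a_\parallel|<0.015,\qquad|\bar b_\parallel|<0.24,\qquad|m_\parallel|\le0.585\,\varepsilon+0.873\sqrt{U'}.$$
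In particular $|\bar a_\perp|>0.736$ and $|\bar b_\perp|>0.695$.

Next, $a_k'\cdot b_k'=r^2(c_k-n_k)\cdot(c_k-\tilde n_k)>0.34$. By (ii),
$$\bar a\cdot\bar b=\tfrac13\sum_k(a_k\cdot b_k-a_k'\cdot b_k')<-0.29.$$
So $\bar a_\perp$ and $\bar b_\perp$ point in opposite directions. It follows that $|(\bar a-\bar b)_\perp|>1.43$, while $|(\bar a-\bar b)_\parallel|<0.255$. We also have
$$|m\cdot(\bar a-\bar b)|=\tfrac29\Big|\sum_k(\tau_k-\tilde\tau_k)\Big|\le0.545\,\varepsilon.$$
Therefore $|m_\perp|\le0.382\,\varepsilon+0.18|m_\parallel|$, and $|m|\le0.382\,\varepsilon+1.017|m_\parallel|$. This proves the first bound.

The second follows from $|\bar c|\le\sqrt{U/6}$, $|\bar c|\sqrt{U'}\le U/(2\sqrt6)$ and $U\le8\varepsilon^2$. □

6.2. **Proof of Theorem 1.2.** Let $w_{\mathrm T},\dots,w_{\mathrm Z}$ be the values of $f'$ at the inner products in Table 1. The equation $F'(r)=0$ reads
$$-18rw_{\mathrm T}+6w_{\mathrm C}+12rw_{\mathrm V}+6rw_{\mathrm W}-6w_{\mathrm R}=0.\tag{12}$$
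By (1) and (9), we have $w_{\mathrm V},w_{\mathrm R}\le f'(0.3)\le e^{-100}w_{\mathrm C}$. Equation (12) then gives $w_{\mathrm T}\ge w_{\mathrm C}/2.01$.

*The linear term.* Put
$$\xi=|\bar a|^2+|\bar b|^2-2(1-r^2),\qquad M=\sum_k|a_k'-b_k'|^2\le2r^2U.$$
Expanding $U$ and $M$, and using $\sum_k|a_k'|^2=3-3|\bar a|^2$ and its analogue for the $b_k$, we find
$$\sum_kc_k\cdot(a_k'+b_k')=-6r+\frac r2U+\frac{3\xi}{2r},\qquad\sum_ka_k'\cdot b_k'=3r^2-\frac{3\xi}2-\frac M2.$$
The sums of $z_e$ over the six classes are therefore
$$\begin{aligned}\Sigma_{\mathrm T}&=\tfrac92\xi,&\Sigma_{\mathrm Z}&=\tfrac92|\bar c|^2,\\ \Sigma_{\mathrm C}&=6m\cdot\bar c-\tfrac r2U-\tfrac{3}{2r}\xi,&\Sigma_{\mathrm R}&=3m\cdot\bar c+\tfrac r2U+\tfrac3{2r}\xi,\\ \Sigma_{\mathrm V}&=\tfrac32|m|^2-\tfrac12M-3\xi,&\Sigma_{\mathrm W}&=3|m|^2+\tfrac12M-\tfrac32\xi.\end{aligned}$$
In $\sum_ew_ez_e$ the terms containing $\xi$ cancel, by (12). Dropping nonnegative terms and applying Lemmas 6.1 and 6.2, we get
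$$\sum_ew_ez_e\ge-(6w_{\mathrm C}+3w_{\mathrm R})|m||\bar c|-\big(\tfrac r2w_{\mathrm C}+r^2w_{\mathrm V}\big)U\ge-19\,w_{\mathrm C}\varepsilon^2.$$

*The remainder.* By convexity, $f(t_e(X))-f(t_e(P(r)))-w_ez_e\ge0$ for every pair. For a contact pair both arguments lie in $[0.3,0.34]$. Integrating (1) shows that the remainder is then at least
$$\frac{w_e}\Lambda\big(e^{\Lambda z_e}-1-\Lambda z_e\big)\ge\frac{w_ez_e^2}{2/\Lambda+|z_e|}\ge47\,w_ez_e^2.$$
Here we used $e^x-1-x\ge x^2/(2+|x|)$. Since $47/2.01>23$, the remainders sum to at least $23w_{\mathrm C}\varepsilon^2$. Altogether,
$$0\ge E_f(X)-F(r)\ge4\,w_{\mathrm C}\varepsilon^2.$$

Thus $\varepsilon=0$. Lemmas 6.1 and 6.2 give $\bar b=-\bar a$ and $a_k'=b_k'=-rc_k$. The triangle $a_0a_1a_2$ has the same Gram matrix as in $P(r)$, and these relations determine the other six points. Hence $X$ is congruent to $P(r)$. □

## 7. Ten points: loss of optimality

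**Proposition 7.1.** *There is a ten-point configuration $Y$ that has smaller energy $E_s$ than every capped square antiprism, for every $s\ge16$.*

*Proof.* Put $p=s/2\ge8$ and $h_0=\sqrt2-1$. We rescale the potential to $f(t)=((1-h_0)/(1-t))^p$ and write $F(h)$ for the energy of the antiprism.

*Lower bound for the family.* By Section 2.2,
$$\frac{F'(h)}{8h}\le\frac{f'(h)-f'(-h)}h+4f'(h^2)-(2+\sqrt2)f'(c_+).$$
The right side increases with $h$, because $f$ has positive Taylor coefficients and $c_+$ decreases. At $h=h_0$ we have $c_+=h_0$, and the right side is less than $f'(h_0)(4\cdot2^{-(p+1)/2}-1)<0$. So it suffices to consider $h=h_0+(1-h_0)w$ with $0\le w<1$. In this range
$$f(h)=(1-w)^{-p}\ge e^{pw},\qquad f(c_+)=(1+\sqrt2w+w^2)^{-p}\ge e^{-\sqrt2pw},$$
and $f(h^2)\ge2^{-p/2}$. The minimum of $e^x+e^{-\sqrt2x}$ is $(1+2^{-1/2})2^{h_0/2}>1.97$. Hence
$$F(h)>15.76+8\cdot2^{-p/2}\qquad(0<h<1).\tag{13}$$

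*The competitor.* Let $Y$ consist of the points
$$A=(\pm x,0,2^{-1/4}),\quad B=(\pm x,\pm2h_0,z),\quad C=(\pm x',0,z'),\quad D=(0,\pm\tfrac35,-\tfrac45),$$
where $x=(1-2^{-1/2})^{1/2}\approx0.541196$, $z=(17/\sqrt2-12)^{1/2}\approx0.144275$, and
$$(x',z')=\frac{2h_0\,(x,z)}{x^2+z^2}-(x,2^{-1/4})\approx(0.88797,-0.45990).$$
These are unit vectors. Table 2 lists their inner products.

TABLE 2. The 45 pairs of $Y$.

| Pairs | Count | Upper bound for $t$ | Upper bound for $(1-h_0)/(1-t)$ |
|---|---|---|---|
| $AA$ and nearest $AB,BB,BC$ | 11 | $h_0$ | 1 |
| nearest $BD$ | 4 | 0.3817 | 0.948 |
| $CD$ | 4 | 0.3680 | 0.927 |
| $DD$ | 1 | 0.28 | 0.814 |
| nearest $AC$ | 2 | 0.094 | 0.647 |
| other $AB$ | 4 | $2h_0-1$ | 0.5 |
| all others | 19 | $-0.37$ | 0.43 |

The resulting upper bound for $E_f(Y)$ decreases with $p$. It is less than $16.09$ at $p=8$ and less than $15.72$ at $p=9$. The right side of (13) exceeds $16.11$ for $8\le p\le9$, and it exceeds $15.76$ for all $p$. □

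## 8. Rigid packings and large exponents

Let $Y$ be a configuration with largest inner product $t_0$. The pairs attaining $t_0$ form its *contact graph* $\Gamma$. For tangent vectors $q_i\perp y_i$ and $e=ij\in\Gamma$, put $L_e(q)=y_i\cdot q_j+q_i\cdot y_j$.

A *flex* is a solution of $L_e(q)=0$ for all $e\in\Gamma$. We call $\Gamma$ *rigid* if every flex is an infinitesimal rotation. A *positive stress* is a choice of weights $\omega_e>0$ with $\sum_e\omega_eL_e=0$. Equivalently, the weighted unit tangents of the edges sum to zero at every vertex.

8.1. **From packings to minimizers.**

**Proposition 8.1.** *Suppose that $Y$ spans $\mathbb R^3$ and is the unique $N$-point configuration minimizing the largest inner product. Suppose also that $\Gamma$ is rigid and has a positive stress. Then, for all sufficiently large $s$, the minimizer of $E_s$ is unique and has the same symmetry group as $Y$.*

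*Proof.* Let $V$ be the orthogonal complement of the infinitesimal rotations in the tangent space at $Y$. For $q\in V$, define $X(q)$ by $x_i=(y_i+q_i)/|y_i+q_i|$. By the inverse function theorem, every configuration near $Y$ is a rotation of some $X(q)$ with $q$ small.

If $q\in V$ and all $L_e(q)\le0$, the stress forces all $L_e(q)=0$, and rigidity gives $q=0$. By compactness and Taylor's formula there is $\gamma>0$ such that
$$\max_{e\in\Gamma}t_e(X(q))\ge t_0+\gamma|q|\qquad\text{for small }q\in V.\tag{14}$$

Put $p=s/2$. Minimizers of $E_s$ exist, and comparison with $Y$ shows that they satisfy $(1-t_{ij})^{-p}\le\binom N2(1-t_0)^{-p}$. Thus $t_{ij}\le t_0+O(1/p)$. By compactness and the uniqueness of $Y$, they converge to $Y$ up to congruence. By (14), there is a constant $R$ such that, for large $p$, every minimizer is congruent to some $X(w/p)$ with $|w|\le R$.

On this ball,
$$\sum_{i<j}\Big(\frac{1-t_0}{1-t_{ij}(X(w/p))}\Big)^p\longrightarrow\sum_{e\in\Gamma}\exp\frac{L_e(w)}{1-t_0}\qquad\text{in }C^2.$$
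For the contact terms, this holds because $p\,\psi(w/p)\to D\psi(0)w$ in $C^2$ whenever $\psi$ is smooth and $\psi(0)=0$. The other terms decay exponentially together with their derivatives.

By rigidity, the limit has a positive definite Hessian. For large $p$ the energy is therefore strictly convex on the ball, and it has exactly one minimizer $w_p$ there. The symmetries of $Y$ act orthogonally on $V$ and preserve the energy, so they fix $w_p$.

Conversely, a permutation that does not preserve the Gram matrix of $Y$ does not preserve that of any sufficiently close configuration. Hence $X(w_p/p)$ has no further symmetries. □

8.2. **Proof of Theorem 1.3.** The optimal packing is unique up to congruence for $N=7$ [12, 4], $N=10$ [4], $N=11$ [4, 1], $N=13$ [8], $N=14$ [9] and $N=24$ [10]. We recall these configurations and check the other hypotheses of Proposition 8.1. Heights and angles are rounded, and they are used only to determine signs.

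For rigidity we use four elementary facts.

- An edge-connected union of triangles is rigid.
- Attaching a vertex by two edges that do not lie on one great circle preserves rigidity.
- A flex changes opposite angles of a rhombus equally, and adjacent angles in a fixed negative ratio. Indeed, adjacent angles $\varphi,\varphi'$ satisfy $\cot\frac\varphi2\cot\frac{\varphi'}2=t_0$.
- A flex of a connected contact graph that changes no face angle is a rotation.

We choose stresses invariant under the symmetry group. Equilibrium is then automatic at a vertex on a rotation axis, and it is a single equation at a vertex on a mirror.

*Ten points.* The packing has orbits $A,B,C,D$ arranged as in Section 7, with different coordinates. Its 19 contacts are the nearest pairs of types $AA$, $AB$, $BB$, $BC$, $BD$ and $CD$. The three triangles at each $D$ form a rigid fan. The two fans share the two linearly independent points $C$, so their union is rigid. Each $A$ is attached to it by two edges.

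Measured from the mirror, the edges have the following directions:

- at $D$, the edges $DB$ at $\pm36.6^\circ$ and $DC$ at $\pm109.9^\circ$;
- at $C$, the edges $CB$ at $\pm64.9^\circ$ and $CD$ at $\pm138.2^\circ$;
- at $A$, the edge $AA$ at $0^\circ$ and the edges $AB$ at $\pm115.1^\circ$.

At $B$, the edges to $D,C,A,B$ have directions $0^\circ$, $73.3^\circ$, $171.6^\circ$, $286.7^\circ$. Set $\omega_{CD}=1$. Equilibrium at $C$ and $D$ gives positive $\omega_{BC}$ and $\omega_{BD}$. The negative of their resultant at $B$ points between $180^\circ$ and $253.3^\circ$, so it determines positive $\omega_{AB}$ and $\omega_{BB}$. Equilibrium at $A$ then gives $\omega_{AA}>0$.

*Seven, eleven and thirteen points.* Each packing consists of the north pole and staggered regular rings.

| $N$ | Points per ring | Ring heights |
|---|---|---|
| 7 | 3 | $0.210,\ -0.688$ |
| 11 | 5 | $0.447,\ -0.447$ |
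| 13 | 4 | $0.543,\ -0.090,\ -0.737$ |

The first height is $t_0$. Contacts join nearest points of consecutive levels and neighbors in the lowest ring. For $N=11$ they also join neighbors in the upper ring.

An edge from height $z$ to height $z'$ starts northwards if $z'>t_0z$ and southwards if $z'<t_0z$. So the edges between levels start southwards at their upper ends and northwards at their lower ends. The edges of the lowest ring start southwards, and the extra edges for $N=11$ start northwards. Give the edges at the pole and these extra edges weight one. Equilibrium then determines positive weights successively from top to bottom.

For $N=7$ and $N=11$, rigidity follows from the first two facts. For $N=13$, the faces are four polar rhombi, four lower rhombi, four triangles and a square. Let a flex change the angles at the pole by $x_l$ and the top angles of the lower rhombi by $u_l$, where $l\in\mathbb Z/4$. The angle sums at the third ring show that the angles of the square change by $-u_l$. Hence $u_{l-1}+u_l=0$. The angle sums at the second ring now give $x_l=0$, and those at the first ring give $u_l=0$.

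*Fourteen points.* There are two poles, eight points $B$ adjacent to them, and four points $M$ on the mirrors. Two triangles and two polar rhombi meet at each pole. Two triangles, one polar rhombus and one equatorial rhombus meet at each $B$.

The two $B$-corners of an equatorial rhombus are opposite, and they belong to a northern and a southern polar rhombus. All four combinations occur. The angle sums at the points $B$ therefore show that a flex changes the four rhombus angles at the poles equally. The angle sum at a pole forces this change to vanish, and then no angle changes.

At $M$, the triangle angle $68.9^\circ$ lies opposite the polar rhombus angle $111.1^\circ$. The weights $\cos55.6^\circ$ on the triangle edges and $\cos34.4^\circ$ on the polar rhombus edges balance there. At $B$, these two edges have directions $137.7^\circ$ and $258.9^\circ$, and the negative of their resultant has direction $36.6^\circ$. It is a positive combination of the two remaining edges, whose directions are $0^\circ$ and $68.9^\circ$.

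*Twenty-four points.* The packing is the snub cube. Its triangles are edge-connected and contain all vertices, so it is rigid. The group $O$ is transitive on the vertices. At a vertex, the edges have directions $0,\varphi,2\varphi,3\varphi,4\varphi$ with $\varphi\approx65.2^\circ$. The three edge orbits are $\{0,4\varphi\}$, $\{\varphi,2\varphi\}$ and $\{3\varphi\}$. Their resultants point in the directions $180^\circ+2\varphi$, $\frac32\varphi$ and $3\varphi$, so positive weights balance them. □

## 9. Potentials near the Coulomb potential

Let $N\in\{9,10\}$. Let $P^*$ be the Coulomb minimizer of [15] and $E^*$ its energy. We use the slice coordinates $X(q)$ of [15, Section 9.1]. In them $x_i=(p_i+q_i)/\sqrt{1+|q_i|^2}$ with $q_i\perp p_i$, and three coordinates are set to zero. Let $\mathcal B$ be the box $\|q\|_\infty\le10^{-7}$.

9.1. **Perturbation of the certificate.**

**Lemma 9.1** (from [15])**.** *On $\mathcal B$ we have $D^2E_1\succeq I/1000$. Every configuration with $E_1(X)\le E^*+10^{-31}$ is congruent to $X(q)$ for some $q$ in the interior of $\mathcal B$.*

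*Proof.* All numbered references in this proof are to [15]. The first assertion is Proposition 9.2.

The separation bounds (Lemmas 5.2 and 5.4) and the anchor bound (Section 8.2) are stated for $E_1(X)\le E^*$. Their proofs use only $E_1(X)<25.76$ for $N=9$ and $E_1(X)<32.71695$ for $N=10$. These inequalities hold here, since $E^*=25.759986\ldots$ and $E^*=32.7169494\ldots$ respectively.

Summing the identity of Proposition 6.2 as in the proof of Lemma 6.3 therefore gives
$$\sum_{i<j}(\phi_1-H_N)(t_{ij})\le2(E_1(X)-E^*)+10^{-50},$$
where $H_N$ is the Hermite minorant. By Lemma 7.1, each summand is at least $10^{-12}$ times the squared distance from $t_{ij}$ to the set of inner products of $P^*$. These distances are thus less than $d=5\cdot10^{-10}$.

The classification (Proposition 8.1) tolerates errors up to $10^{-9}$, so it provides a labeling with all Gram errors less than $d$. The alignment estimate (Lemma 9.1) gives $\|q\|_\infty<128d<10^{-7}$. □

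**Proposition 9.2.** *Let $t_1=799/800$, and let $f\in C^2[-1,1)$ be nondecreasing. Suppose that $|f-\phi_1|\le10^{-33}$ on $[-1,t_1]$, and that $|f'-\phi_1'|$ and $|f''-\phi_1''|$ are at most $10^{-6}$ on $[-1,1/2]$. Then $E_f$ has a unique minimizer. It is a tricapped trigonal prism for $N=9$ and a capped square antiprism for $N=10$.*

*Proof.* Suppose $E_f(X)\le E_f(P^*)$, so that $E_f(X)<33$. We have $\phi_1(t_1)=20$ and $\phi_1\ge1/2$, so a pair with $t_{ij}>t_1$ would give $E_f(X)>37$. Hence all $t_{ij}\le t_1$, and $E_1(X)\le E^*+90\cdot10^{-33}$. The set of such $X$ is compact, and by Lemma 9.1 each of them is congruent to an interior point of $\mathcal B$.

On $\mathcal B$ all inner products are less than $1/2$. Along a line of unit speed in $\mathcal B$ they satisfy $|t_{ij}'|^2\le2$ and $|t_{ij}''|\le3$. The Hessians of $E_f$ and $E_1$ therefore differ in norm by at most $45\cdot5\cdot10^{-6}<10^{-3}$. So $E_f$ is strictly convex on $\mathcal B$ and has at most one critical point there. This proves uniqueness.

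Now minimize $E_f$ over the candidate family. The localization above keeps the parameter away from the ends of its interval, so the minimum is attained. The minimizing member is a critical point on $(\mathbb S^2)^N$, by the symmetry argument of [15, Lemmas 3.2 and 3.4], which applies to any differentiable pair potential. Its energy is at most $E_f(P^*)$. It is therefore congruent to the unique critical point in $\mathcal B$. □

9.2. **Proof of the main theorem.** For $s\ge5000$ and $t\ge0.3$,
$$\frac{\phi_s''(t)}{\phi_s'(t)}=\frac{s/2+1}{1-t}\ge\frac{2501}{0.7}>3500,$$
so Theorem 1.2 applies. For $|s-1|\le10^{-35}$ we have $|\partial_s\phi_s|\le61$ on $[-1,t_1]$, and $|\partial_s\phi_s'|,|\partial_s\phi_s''|\le10$ on $[-1,1/2]$. Hence Proposition 9.2 applies. The remaining assertions of Theorem 1.1(b) follow from Proposition 7.1 and Theorem 1.3. □

## 10. Concluding remarks

*Scope.* For nine points, we have not treated the exponents between the Coulomb window and $5000$, nor those below the window. For ten points, the supremum of the exponents at which a capped square antiprism is optimal lies in $(1,16]$, and we have not located it. None of our thresholds is claimed to be sharp.

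*Toward explicit thresholds for other $N$.* Proposition 8.1 is ineffective only where compactness is used, most importantly to bring the minimizers near the optimal packing. For nine points, Proposition 5.1 replaces that step. An analogous stability estimate for the other packings is the main ingredient needed to make Theorem 1.3 explicit.
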